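# Optimal Competitive Ratios for Learning On/Off Power Plans in Massive NOMA Access

Claude

*Autonomous unpublished manuscript*

**Abstract**—In uplink non-orthogonal multiple access (NOMA), battery-limited devices must divide their energy among frames before the channels are known. We ask how well this division can be learned in polynomial time. Each packet occupies one slot, at most $M$ devices share a slot, and the benchmark is the best fixed power plan with clairvoyant scheduling. First, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no learner has a ratio below an explicit constant $\rho_M$, where $\rho_1=e/(e-1)$, $\rho_2\approx1.772$ and $\rho_M\to2$. Second, a distributed learner with an online scheduler and one acknowledgement bit per frame has ratio $2$ for every $M$, provided that devices are on/off or that the base station can lower their powers continuously. With arbitrary discrete power levels its ratio is at most $3$. Third, for each fixed $M$, the ratio $\rho_M$ is attained for on/off devices when the base station sees a whole frame before scheduling it. The guarantees hold for arbitrary channel and traffic sequences, with decoding by received power or in an order chosen by the base station.

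**Index Terms**—Internet of Things, NOMA, power allocation, hardness of approximation, competitive algorithms, no-regret learning.

## I. Introduction

Cellular Internet of things networks carry short packets from many devices with small batteries. NOMA lets several devices share a slot, and the base station (BS) separates their signals by successive interference cancellation. The number of served devices (NSD) depends on two coupled decisions. Each device decides in which frames to spend its energy, and the BS decides how to group the devices within each frame.

Mlika and Cherkaoui [1] proposed a two-layer solution. A greedy online scheduler, BMS, handles each frame. On top of it, every device runs a bandit algorithm over its power plans, with the total NSD as a common reward. They analyzed the scheduler for a single frame and evaluated the learning layer by simulation. This leaves open whether the combined system has any guarantee, and whether another efficient system could do better. This paper addresses both questions.

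### A. Related Work

In [1], BMS is shown to be 2-competitive for one frame with binary power. That paper also shows that splitting packets across slots encodes the maximum independent set problem, which is why we keep one slot per packet. To our knowledge, no approximation guarantee or threshold was known for its multi-frame learning problem.

In [2], [3], no-regret learning is used to approximate the capacity of wireless links that treat interference as noise. In [4], the ratio $e/(e-1)$ is obtained for learning assignments with submodular rewards. This does not apply here, because the NSD is not submodular in the set of active devices (Remark 1). Our distributed analysis uses the smoothness method of [5], which is related to the analysis of greedy auctions in [6]. Our algorithm for fixed $M$ combines online optimization of a concave relaxation, as in [7], with contention resolution [8].

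Tight hardness results for coverage objectives appear in [9]–[11]. We use the multi-prover pattern of [9] with a new interference gadget. In place of a coverage probability, its analysis leads to the classical particle counter with dead time [12].

### B. Contributions

The results concern the model of Section II and are summarized in Table I.

- We prove that ratios below $\rho_M$ are intractable, even for a centralized learner with binary power and one slot per frame.
- We show that the architecture of [1] has ratio $2$ once each device is rewarded by its own acknowledgement, if devices are on/off or power back-off is available. No smaller constant is efficiently achievable for all $M$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In contrast, zero regret for the common reward is compatible with losing a factor of $M$.
- We attain $\rho_M$ for every fixed $M$ with on/off devices and frame lookahead. For $M=1$, neither restriction is needed.

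**Table I. Ratios of efficient learners. Lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.**

| Group size | Power control | Scheduler | Achieved | Lower bound |
|---|---|---|---|---|
| $M=1$ | any levels | online | $e/(e-1)$ | $e/(e-1)$ |
| unbounded | on/off or back-off | online | $2$ | $2$ |
| unbounded | any levels | online | $3$ | $2$ |
| fixed $M$ | on/off | lookahead | $\rho_M$ | $\rho_M$ |

### C. Organization

Sections II and III give the model and the problem. Section IV proves the lower bound. Section V analyzes the scheduler, Section VI presents the learning algorithms, and Section VII concludes.

### D. Notations

We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. The symbol $\mathrm{Poi}(\lambda)$ denotes a Poisson variable of mean $\lambda$, and $\lg$ is the binary logarithm. The vector $\boldsymbol\ell_{-i}$ is $\boldsymbol\ell$ without coordinate $i$.

## II. System Model

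There are $m$ devices and $k$ frames of $n$ slots. Device $i$ has a battery $\bar e_i$ divided into $\tau_i\le\tau$ units, and a set of levels $\Lambda_i\subseteq\{0,\dots,\tau_i\}$ containing $0$ and at least one positive level. Level $\ell$ has power $\ell\bar e_i/\tau_i$. A *plan* of device $i$ is a vector $(\ell_i^1,\dots,\ell_i^k)\in\Lambda_i^k$ with sum at most $\tau_i$. As in the learning model of [1], a level is charged whether or not the device is served.

Devices are *on/off* if $|\Lambda_i|=2$ for all $i$. This includes the binary power case of [1], and fixed-power devices that can afford several transmissions.

The *data* of a frame are the noise-normalized gains $g_{ij}\ge0$, the packet lengths $L_i\ge0$, and a window of permitted slots for each packet. With bandwidth $W$, device $i$ needs a signal to interference-plus-noise ratio (SINR) of $b_i=2^{L_i/W}-1$.

An *offer* is a pair $v=(i,\ell)$ with $\ell>0$. In slot $j$ it has received power $q_v=\ell\bar e_ig_{ij}/\tau_i$ and threshold $b_v=b_i$. It is *eligible* if $L_i>0$, slot $j$ is in its window, and $q_v\ge b_v$. A set of at most $M$ eligible offers is *decodable* if it has a listing $v_1,v_2,\dots$, decoded from last to first, such that

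$$q_{v_a}\ge b_{v_a}\Big(1+\sum_{c<a}q_{v_c}\Big)\quad\text{for all }a.\tag{1}$$

We consider three receivers.

- **Strongest-first.** The listing is by increasing received power, with ties broken by device index and then level. For equal transmission powers this is the gain order of [1].
- **Free order.** Any listing is allowed.
- **Back-off.** Any listing is allowed, and the BS may lower each $q_v$ to any smaller real value.

In all three cases, subsets of decodable sets are decodable. A schedule uses one decodable set per slot and serves each device at most once per frame. In the analysis, we also apply (1) formally to sets containing two offers of one device.

It is convenient to give each offer a *size* $s_v$ and a *bound* $\Delta_v$:

$$(s_v,\Delta_v)=\begin{cases}(q_v,\ q_v+q_v/b_v-1)&\text{without back-off},\\ (L_i/W,\ L_i/W+\lg(q_v/b_v))&\text{with back-off}.\end{cases}\tag{2}$$

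A listing meets the SINR requirements exactly when $\sum_{c\le a}s_{v_c}\le\Delta_{v_a}$ for all $a$. Without back-off, this rearranges (1). With back-off, the smallest sufficient power for $v$ multiplies noise plus interference by $1+b_v=2^{s_v}$, which gives the claim.

Listing by increasing bound is optimal, by the usual earliest-deadline exchange. Hence, for the last two receivers, a set $Q$ of at most $M$ eligible offers is decodable if and only if

$$\sum_{v\in Q:\ \Delta_v\le\theta}s_v\le\theta\quad\text{for all }\theta\ge0.\tag{3}$$

## III. Problem Formulation

Learning runs for a known number $T$ of rounds. Each round has $k$ frames and starts with full batteries. The data of all frames are arbitrary and fixed in advance. Levels are chosen before the data of their frame are revealed, and are reported to the BS. An *online* BS sees the data slot by slot. A BS with *lookahead* sees the whole frame once the levels are chosen.

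Let $N_r^t(\boldsymbol\ell)$ be the largest NSD of any schedule for frame $t$ of round $r$ under the level vector $\boldsymbol\ell$. Let $\mathrm{ALG}$ be the learner's total NSD, and let

$$\mathrm{OPT}=\max_{\text{one plan per device}}\ \sum_{r=1}^T\sum_{t=1}^kN_r^t(\boldsymbol\ell^t).$$

**Definition 1.** A learner is *$\rho$-competitive* if there are a polynomial $P$ and a constant $\xi>0$ such that every input satisfies

$$\mathrm{OPT}\le\rho\,\mathbb E[\mathrm{ALG}]+P(m,k,n,\tau)\,T^{1-\xi}.$$

It is *efficient* if it runs in time polynomial in $\tau$ and the length of the input.

To define the threshold, consider a counter fed by a Poisson process of rate $\lambda$. It starts live. When live, it registers the next arrival and is then dead for one time unit. Its $a$-th registration occurs at time $\Gamma_a+a-1$, where $\Gamma_a$ is the $a$-th arrival time measured in live time. The expected number of registrations in $[0,x]$ is therefore

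$$\varphi_\lambda(x)=\sum_{a\ge1}\Pr\big[\mathrm{Poi}(\lambda(x-a+1)^+)\ge a\big].\tag{4}$$

Write $\varphi=\varphi_1$ and set

$$\rho_M=\frac{M}{\varphi(M)}=\frac{M}{\sum_{a=1}^M\Pr[\mathrm{Poi}(M-a+1)\ge a]}.$$

For $M=1,2,3,4$, the values are approximately $1.582$, $1.772$, $1.847$ and $1.882$.

## IV. NP-hardness

### A. Properties of the Counter

**Lemma 1.**

(a) The function $\varphi(x)/x$ is nonincreasing, and $0<2\varphi(x)-x\le1/2$ for $x\ge1$. In particular, $\rho_M<2$ and $\rho_M\to2$.

(b) If $M\ge1$ is an integer and $Y\ge0$ is a random variable with $\mathbb EY\le1$, then $\mathbb E\,\varphi_Y(M)\le\varphi(M)$.

*Proof.* Let $h_\lambda(x)$ be the probability that the counter is live at time $x$, with $h_\lambda(x)=0$ for $x<0$. The registration rate is $\lambda h_\lambda$, so

$$1-h_\lambda(x)=\lambda\int_{x-1}^xh_\lambda(u)\,du\qquad(x\ge0).\tag{5}$$

Thus $h_\lambda(x)=e^{-\lambda x}$ on $[0,1]$, and $h_\lambda'(x)=\lambda(h_\lambda(x-1)-h_\lambda(x))$ afterwards. For $a\ge1$ and $s\in[0,1]$, this gives

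$$h_\lambda(a+s)=e^{-\lambda s}h_\lambda(a)+\int_0^s\lambda e^{-\lambda(s-u)}h_\lambda(a-1+u)\,du.\tag{6}$$

The right side is a weighted average. Hence the range of $h_\lambda$ on $[a-1,a]$ contains all its later values.

Put $\kappa=1-e^{-\lambda}$ and $\bar h=1-h_\lambda$ on $[0,\infty)$. By (6) and the inequality $y\le e^{y-1}$, we have $h_\lambda(1+s)=e^{-\lambda s}(e^{-\lambda}+\lambda s)\le e^{-\kappa}$. It follows that

$$\bar h(x)\le\kappa\quad(x\ge0),\qquad \bar h(x)\ge1-e^{-\kappa}\ge(1-1/e)\kappa\quad(x\ge1).\tag{7}$$

*Estimates for $h=h_1$.* By (6),

$$h(1+s)=e^{-s}(e^{-1}+s),\qquad h(2+s)=e^{-s}(e^{-1}+e^{-2}+s/e+s^2/2).$$

The critical points in $[2,3]$ are $2+s_\pm$, where $s_\pm=1-1/e\pm\sqrt{(1-1/e)^2-2e^{-2}}$. The function $h$ is monotone between consecutive points below, and the values are rounded to five decimals.

| $x$ | $0$ | $1$ | $2-1/e$ | $2$ | $2+s_-$ | $2+s_+$ | $3$ |
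|---|---|---|---|---|---|---|---|
| $h(x)$ | $1$ | $.36788$ | $.53146$ | $.50321$ | $.48779$ | $.50440$ | $.50440$ |

Consequently $h\ge1/e$ on $[0,\infty)$, $h\le0.5045$ on $[2,\infty)$, and $\int_2^3|h'|<1/30$.

For $a\ge3$, the derivative $h'$ also satisfies (6), and $h'(a)=-\int_{a-1}^ah'$. Therefore

$$h'(a+s)=\int_0^1e^{-s}\big(e^u\mathbf 1_{u<s}-1\big)h'(a-1+u)\,du.$$

The integral over $s\in[0,1]$ of the absolute value of this kernel is

$$2+e^{-1}-2e^{-u}-e^{u-1}\le2+e^{-1}-2\sqrt{2/e}<2/3.$$

Summing a geometric series gives

$$\int_a^\infty|h'|\le0.1\,(2/3)^{a-2}\quad\text{for integers }a\ge2.\tag{8}$$

So $h$ converges, and its limit is $1/2$ by (5).

*Part (a).* Integrating (5) gives, for $x\ge1$,

$$2\varphi(x)-x=\int_0^1(1-s)h(x-s)\,ds\in\Big[\frac1{2e},\frac12\Big].$$

It remains to show $xh(x)\le\varphi(x)$. This holds on $[0,1]$ because $h$ decreases there. For $x\ge1$ it suffices that $x(2h(x)-1)\le0.18<1/(2e)$. The left side is at most $0.13$ on $[1,2]$ and at most $20\cdot0.009$ on $[2,20]$. On $[a,a+1]$ with $a\ge20$, it is at most $0.2(a+1)(2/3)^{a-2}<0.01$ by (8).

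*Part (b).* We first show that, for every integer $a\ge0$,

$$(\lambda-1)\big(h(a)-h_\lambda(a)\big)\ge0.\tag{9}$$

For $a\le2$, this holds because $1$, $e^{-\lambda}$ and $e^{-2\lambda}+\lambda e^{-\lambda}$ are nonincreasing in $\lambda$. By (5), the Laplace transform of $h_\lambda$ is $1/(z+\lambda(1-e^{-z}))$. Comparing transforms gives, for $\lambda>0$,

$$h(a)-h_\lambda(a)=\frac{\lambda-1}{\lambda}\Big[\bar h(a)+\int_0^ah'(s)\,\bar h(a-s)\,ds\Big].$$

On $[1,2-1/e]$, the derivative $h'$ is nonnegative and has integral greater than $0.163$. By the table and (8),

$$\int_0^\infty(h')^-\le0.6322+0.0283+\tfrac12(0.1+0.0033)<0.72.$$

For $a\ge3$, (7) now shows that the bracket is at least $\kappa[1.163(1-1/e)-0.72]>0$. This proves (9).

Let $f(z)=ze^{\lambda(z-1)}$. The coefficient of $z^a$ in $f^c$ is $\Pr[\mathrm{Poi}(\lambda c)=a-c]$. This is the probability that the counter is live at time $a$ after exactly $a-c$ registrations. Hence $\sum_ah_\lambda(a)z^a=1/(1-f)$. Differentiating (4) and using $\sum_ccf^c=f/(1-f)^2$, we obtain

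$$\frac{\partial\varphi_\lambda(M)}{\partial\lambda}=\sum_{c=1}^Mc\Pr[\mathrm{Poi}(\lambda c)=M-c]=\sum_{a=1}^Mh_\lambda(a)h_\lambda(M-a).$$

By (9), this derivative is at least its value at $1$ when $\lambda\le1$, and at most that value when $\lambda\ge1$. So $\lambda\mapsto\varphi_\lambda(M)$ lies below its tangent at $1$, which has nonnegative slope. Taking expectations proves (b). ∎

### B. The Lower Bound

We use the hardness of Label Cover, which follows from [13], [14] (see [9] for regularity). For every $\delta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following problem is NP-hard. The input is a biregular bipartite graph with sides $V,U$ and a map $\pi_{vw}:\Sigma\to\Sigma'$ on each edge. A labeling $\sigma$ satisfies the edge $vw$ if $\pi_{vw}(\sigma(v))=\sigma(w)$. One must distinguish YES instances, where some labeling satisfies every edge, from NO instances, where no labeling satisfies more than a $\delta$ fraction.

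**Theorem 1.** Fix $M\ge1$, any of the three receivers, and $\rho<\rho_M$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient learner is $\rho$-competitive. This holds with binary power, equal batteries and one slot per frame, even for centralized learners that choose levels frame by frame using all past data. Without back-off, it also holds with equal packet lengths.

*Proof.* Choose $\varepsilon>0$ with $M/\rho>\varphi(M)+6\varepsilon M$. Choose integers $H\ge\max\{M,2,M^2/\varepsilon\}$, $B\ge H/\varepsilon$ and $d\ge(HB)^2/\varepsilon$, and put $\delta=\varepsilon/(HB)^2$.

Take a Label Cover instance and identify $\Sigma$ with $\mathbb Z_k$. Replace each vertex of $V$ by $H$ copies. This preserves both cases and gives every $w\in U$ at least $H$ neighbours.

*Construction.* Frames are indexed by $t\in\mathbb Z_k$. There is a device $(v,c)$ for each $v\in V$ and $c\in\mathbb Z_k$. It has unit power and can be on in one frame per round. In frame $t$ it represents the label $c+t$ of $v$.

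The data of every frame of every round are drawn independently, as follows. Choose a uniform $w\in U$, a uniform tuple $v_1,\dots,v_H$ of distinct neighbours of $w$, and a uniform function $\psi:\Sigma'\to\{0,1/d,\dots,H-1/d\}$. Give device $(v_a,c)$ the *position*

$$z=\big(a+\psi(\pi_{v_aw}(c+t))\big)\bmod H.$$

Its gain is $4^{d(z+1)}$ if $z<M$. All other gains are zero, and all thresholds equal $b=4^d/2$.

A set of devices with positions in $[0,M)$ is decodable exactly when the positions are pairwise at least $1$ apart. Indeed, if they are, list them by increasing position. The device at $z$ then sees noise plus interference of at most $\frac43\,4^{dz}$, so (1) holds. If two positions are closer than $1$, the one decoded first has SINR at most $4^{d-1}<b$.

For the back-off receiver, give the device at $z$ the size $s=4^{d(z+1)}$ and the gain $(2^s-1)2^{s/b}$ instead. By (2), it tolerates a total size of $s/b$ before it in the listing, so the same estimates apply.

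*YES instances.* Let $\sigma$ satisfy all edges, and turn $(v,c)$ on in frame $\sigma(v)-c$. In every frame, the active positions are $(a+\psi(\sigma(w)))\bmod H$ for $a=1,\dots,H$. Exactly $M$ of them lie in $[0,M)$, at unit spacing. Hence $\mathrm{OPT}=MkT$.

*NO instances.* Consider any learner, any round, and a uniformly random frame $t$ of that round. Let $S_t(v)$ be the list of labels of $v$ represented by devices that are on. The batteries force $\sum_t|S_t(v)|\le k$, so $\mathbb E|S_t(v)|\le1$. The lists are independent of the random choices made for frame $t$. Thus $N=\sum_a|S_t(v_a)|$ has mean at most $H$. We discard two events.

First, some list $S_t(v_a)$ has more than $B$ labels. This has probability at most $H/B\le\varepsilon$.

Second, all these lists have at most $B$ labels, but two of them contain labels with the same projection. To bound this event, fix any labeling of $V$. Two distinct random neighbours of a random $w$ have the same projection with probability at most $\delta$. Otherwise, giving each $w$ its most frequent projection would satisfy more than a $\delta$ fraction of the edges. Apply this to a labeling drawn uniformly from the nonempty lists, with arbitrary labels elsewhere. It follows that the second event has probability at most $H^2B^2\delta=\varepsilon$.

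Outside these events, $N\le HB$, and devices with different projections have independent uniform positions. Devices with the same projection belong to the same vertex, so they share a position and at most one is served. The NSD is therefore stochastically dominated by the size of the largest $1$-separated subset, within $[0,M)$, of $N$ independent uniform grid points.

Generate these points by rounding down uniform points of $[0,H)$. Rounding affects separation only if some pair has distance in $(1-1/d,1)$, which has probability at most $N^2/d\le\varepsilon$.

The number of points in $[0,M)$ is binomial with parameters $N$ and $M/H$. By Le Cam's inequality [15], it is within total variation distance $N(M/H)^2$ of $\mathrm{Poi}(NM/H)$. This error has mean at most $\varepsilon$.

After these replacements, the points in $[0,M)$ form a Poisson process of rate $N/H$. A largest $1$-separated subset is found greedily from the left, which is what the counter does. Since the NSD never exceeds $M$, Lemma 1(b) gives

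$$\frac{\mathbb E[\mathrm{ALG}]}{kT}\le\mathbb E\,\varphi_{N/H}(M)+4\varepsilon M\le\varphi(M)+4\varepsilon M.$$

*Decision.* Run an efficient $\rho$-competitive learner on these random inputs. For a polynomially large $T$, a YES instance gives

$$\frac{\mathbb E[\mathrm{ALG}]}{kT}\ge\frac M\rho-\varepsilon M>\varphi(M)+5\varepsilon M.$$

Averaging a constant number of independent runs distinguishes the two cases with bounded error. ∎

## V. Competitive Algorithms

In each slot, order the offers by increasing size, breaking ties by device index and then level. Denote this order by $\prec$. For equal transmission powers and the strongest-first receiver, the following online scheduler is BMS [1], with each group truncated to its first $M$ devices.

**Algorithm 1** (scheduler for one frame). In each slot $j$:

1. Set $D_j=\emptyset$.
2. Scan the offers made by unserved devices in the order $\prec$. Add an offer to $D_j$ if the result is decodable.
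3. Serve $D_j$.

An offer $v$ *fits* a set $D$ if $\{v\}\cup\{u\in D:u\prec v\}$ is decodable. The next lemma extends the single-slot optimality lemma of [1]. For the last two receivers, it is an exchange argument of the kind used to minimize the number of late jobs [16].

**Lemma 2.** Let $D$ and $Q$ be decodable in the same slot. At most $|D|$ members of $Q$ either belong to $D$ or do not fit $D$.

*Proof.* Write $D=\{w_1\prec\dots\prec w_p\}$, and suppose that $Q_0\subseteq Q$ consists of $p+1$ such offers. We construct decodable sets $Q_a$ of $p+1$ such offers whose $a$ smallest members are $w_1,\dots,w_a$.

Given $Q_a$, let $x$ be its next smallest member. If $a=p$ or $x\prec w_{a+1}$, then $x\notin D$ and its predecessors in $D$ are $w_1,\dots,w_a$. So $x$ fits $D$, a contradiction. If $x=w_{a+1}$, take $Q_{a+1}=Q_a$.

Otherwise $w_{a+1}\prec x$, and we replace a member $y$ of $Q_a\setminus\{w_1,\dots,w_a\}$ by $w_{a+1}$.

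- For the strongest-first receiver, take $y=x$. The first $a+1$ offers form a subset of $D$, and the interference on the others does not increase.
- For the other receivers, take $y$ with the smallest bound. If $\theta<\Delta_y$, the sum in (3) involves only members of $D$. If $\theta\ge\Delta_y$, the sum does not increase, since $s_{w_{a+1}}\le s_y$.

The construction therefore reaches $a=p$, which gives the contradiction. ∎

In particular, step 2 selects a largest decodable subset of the offers that it scans.

Fix a frame. Let $u_i(\boldsymbol\ell)\in\{0,1\}$ indicate whether Algorithm 1 serves device $i$. Let $A(\boldsymbol\ell)=\sum_iu_i(\boldsymbol\ell)$, and let $N(\boldsymbol\ell)$ be the optimal NSD. Learning needs more than competitiveness, because the scheduler must be compared with an optimum that uses different powers.

**Lemma 3.** Let $\rho=2$ if the devices are on/off or the receiver has back-off, and let $\rho=3$ otherwise. For all level vectors $\boldsymbol\ell$ and $\boldsymbol\ell^*$,

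$$\sum_iu_i(\ell_i^*,\boldsymbol\ell_{-i})\ge N(\boldsymbol\ell^*)-(\rho-1)A(\boldsymbol\ell).$$

*Proof.* Let $D_j$ be the groups of Algorithm 1 under $\boldsymbol\ell$, and let $Q_j$ be optimal groups under $\boldsymbol\ell^*$. By Lemma 2, all but at most $\sum_j|D_j|=A(\boldsymbol\ell)$ of the optimal offers fit the group $D_j$ of their own slot.

Take such an offer $v=(i,\ell_i^*)\in Q_j$, and call it *exceptional* if $u_i(\ell_i^*,\boldsymbol\ell_{-i})=0$. It suffices to show that there are at most $(\rho-2)A(\boldsymbol\ell)$ exceptional offers.

Let $D'_j$ be the group of slot $j$ when device $i$ is silent and the others use $\boldsymbol\ell_{-i}$. A device that is never admitted has no effect on the run. So an exceptional offer does not fit $D'_j$, although it fits $D_j$. Hence $D_j\ne D_j'$, and device $i$ is served under $\boldsymbol\ell$. There are thus at most $A(\boldsymbol\ell)$ exceptional offers.

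If the devices are on/off, an exceptional offer would have $\ell_i=\ell_i^*$, since both levels are nonzero. Then $u_i(\ell_i^*,\boldsymbol\ell_{-i})=u_i(\boldsymbol\ell)=1$, a contradiction.

With back-off, the scanning order of the devices depends only on their packet lengths and indices. It is the same in every slot and for all levels. By induction over the slots, device $i$ does not affect the admission of the devices that precede it. Every predecessor of $v$ in $D_j'$ therefore lies in $D_j$, so $v$ fits $D_j'$. Again there is no exceptional offer. ∎

**Remark 1 (The common reward).** Take one frame, one slot, unit on/off powers and no back-off. Device $i\in\{1,\dots,M\}$ has gain $2^{i-1}$ and threshold $1$. Device $0$ has gain and threshold $2^M$. Devices $1,\dots,M$ are jointly decodable, but none is decodable together with device $0$.

Suppose that only device $0$ is on, in every round. No single device can raise the NSD above $1$, so every device has zero regret for the common reward, while the optimum is $M$. Thus no-regret alone gives no constant ratio for that reward. We do not claim that the particular dynamics of [1] converge to this state. For $M\ge2$, devices $1$ and $2$ add nothing separately but add one served device together, so the NSD is not submodular.

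## VI. Learning Algorithms

### A. Distributed Learning from Acknowledgements

Each device runs the exponential-weights method of [17], [18], with its own acknowledgements as rewards. It needs no channel information and no knowledge of the other devices. Unlike in the selfish algorithm discussed in [1], the BS retains control of admission.

Set $\gamma=\min\{1,k\sqrt{\tau\ln(\tau+1)/T}\}$ and $\eta=\gamma/(k^2\tau)$. A *pair* $(t,\ell)$ consists of a frame and a nonzero level. All pairs start with score zero, and the score of a plan is the sum of the scores of its pairs.

**Algorithm 2** (one device, one round).

1. Let $\mu$ be the distribution on plans proportional to $\exp(\eta\cdot\text{score})$.
2. With probability $1-\gamma$, play a plan drawn from $\mu$. Otherwise, play a uniformly random pair and stay silent in the other frames. Let $p(t,\ell)$ be the overall probability of playing $(t,\ell)$.
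3. For each played pair, add $\hat u(t,\ell)=u(t,\ell)/p(t,\ell)$ to its score, where $u(t,\ell)\in[0,1]$ is the reward received. Put $\hat u=0$ for all other pairs.

Dynamic programming over the frame and the remaining battery implements a round in $O(k\tau^2)$ arithmetic operations.

**Theorem 2.** Let $R=3k^2\sqrt{\tau\ln(\tau+1)\,T}$. For every $M$ and each of the three receivers, Algorithms 1 and 2 satisfy

$$\mathrm{OPT}\le\rho\,\mathbb E[\mathrm{ALG}]+mR,$$

where $\rho=2$ if the devices are on/off or the receiver has back-off, and $\rho=3$ otherwise.

*Proof.* We first give the standard regret calculation. Fix a device and one of its plans. Let $U$ be the device's expected total reward. Let $U^*$ be the expected total reward of the fixed plan, evaluated in each round against the actual plans of the other devices.

Extend $\hat u$ additively to plans. There are at most $k\tau$ pairs, so $\eta\hat u\le1$ on every plan. There are at most $(\tau+1)^k$ plans. Applying $e^x\le1+x+x^2$ to the growth of their total weight gives

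$$\sum_r\hat u_r(\text{fixed plan})\le\sum_r\mathbb E_{\mu_r}\big[\hat u_r+\eta\hat u_r^2\big]+\frac{k\ln(\tau+1)}\eta.$$

Given the past, the device draws its plan independently of the others. The left side therefore has expectation $U^*$.

The probability of $(t,\ell)$ under $\mu_r$, multiplied by $1-\gamma$, is at most $p_r(t,\ell)$. Hence $(1-\gamma)\mathbb E_{\mu_r}\hat u_r$ is at most the reward received in round $r$. By the Cauchy–Schwarz inequality,

$$(1-\gamma)\mathbb E_{\mu_r}\hat u_r^2\le k\sum_{t,\ell}\hat u_r(t,\ell),$$

and the right side has expectation at most $k^2\tau$. Since $U^*\le kT$, for $\gamma<1$ we obtain

$$U^*-U\le\gamma kT+\gamma T+\frac{k^3\tau\ln(\tau+1)}\gamma\le R.\tag{10}$$

If $\gamma=1$, then $U^*-U\le kT\le R$ as well.

Apply this bound to the plans that attain $\mathrm{OPT}$, and sum over the devices. The terms $U$ add up to $\mathbb E[\mathrm{ALG}]$. By Lemma 3, the terms $U^*$ add up to at least $\mathrm{OPT}-(\rho-1)\mathbb E[\mathrm{ALG}]$. The theorem follows. ∎

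For orthogonal access, a different online scheduler gives the optimal ratio.

**Theorem 3.** For $M=1$ and arbitrary level sets, there is an efficient distributed learner with an online BS and acknowledgement feedback such that $\mathbb E[\mathrm{ALG}]\ge(1-1/e)\mathrm{OPT}-mR$.

*Proof.* We use the ranking algorithm [19] and the gain sharing of [20]. In each frame, device $i$ draws a uniform rank $y_i\in[0,1]$ and reports it with its level. Each slot serves the eligible unserved device of smallest rank. If slot $j$ serves device $i$, the device feeds the reward $e^{y_i-1}$ to Algorithm 2, and we credit $\beta_j=1-e^{y_i-1}$ to the slot. All other rewards and credits are zero. Rewards and credits add up to $\mathrm{ALG}$.

Suppose that the optimum serves $i$ in slot $j$ at level $\ell_i^*$. Fix the levels and ranks of the other devices. Let $\theta$ be the rank served in slot $j$ when $i$ is silent, with $\theta=1$ if the slot is empty.

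At level $\ell_i^*$, device $i$ is served by slot $j$ at the latest whenever $y_i<\theta$. Its expected reward at this level is thus at least $e^{\theta-1}-1/e$. By induction over the slots, adding a device can only enlarge the set of unserved devices available to each slot. So $\beta_j\ge1-e^{\theta-1}$ in the actual run, whatever level $i$ uses. The two bounds add up to $1-1/e$. Summing over the optimal schedules and applying (10) completes the proof. ∎

### B. The Optimal Ratio for Each Group Size

Assume now that the devices are on/off, and identify each device with its unique offer. The next lemma shows that the counter, which describes the hard instances, also describes the worst case for rounding.

**Lemma 4.** Let $Q$ be a random decodable set in a slot, and let $x_i=\Pr[i\in Q]$ and $X=\sum_ix_i$. If each device appears independently with probability $x_i$, then step 2 of Algorithm 1 admits at least $\varphi(X)\ge X/\rho_M$ devices in expectation.

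*Proof.* Step 2 finds a largest decodable subset, so its output size is monotone in its input. We may therefore lower the appearance probabilities to $1-e^{-x_i}$.

Simulate the scan using a clock and a unit-rate Poisson process with arrival times $\Gamma_1<\Gamma_2<\cdots$. Consider all devices in the order $\prec$. Skip a device that does not fit the current group. For a device $i$ that fits, run the clock for time $x_i$ or until the next arrival, whichever comes first, and admit $i$ if an arrival occurs. By memorylessness, the final group $D$ has the correct distribution.

Whether a device fits depends only on its predecessors, so the skipped devices are exactly those that do not fit the final $D$. Averaging Lemma 2 over $Q$ shows that the skipped and admitted devices have total $x$-mass at most $|D|$. Every other device used its full time $x_i$. The clock has thus run for at least $X-|D|$, with exactly $|D|$ arrivals, so

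$$\Gamma_{|D|+1}+|D|>X.$$

The counter driven by the same $\Gamma_a$ therefore registers at most $|D|$ arrivals in $[0,X]$. Hence $\mathbb E|D|\ge\varphi(X)$. Finally, $X\le M$, so Lemma 1(a) gives $\varphi(X)\ge X/\rho_M$. ∎

**Theorem 4.** Fix $M$ and any of the three receivers. For on/off devices and a BS with lookahead, there is an efficient learner such that

$$\mathrm{OPT}\le\rho_M\,\mathbb E[\mathrm{ALG}]+mk\sqrt{kT}.$$

*Proof.* For a frame and a vector $\mathbf y\in[0,1]^m$, consider the linear program

$$F(\mathbf y)=\max\Big\{\sum_{j,Q}|Q|z_{jQ}\ :\ \sum_Qz_{jQ}\le1\ \ \forall j,\quad\sum_j\sum_{Q\ni i}z_{jQ}\le y_i\ \ \forall i,\quad\mathbf z\ge0\Big\},$$

where $Q$ ranges over the decodable sets of slot $j$. It has polynomial size for fixed $M$.

Let $\alpha_i$ be optimal dual prices for the device constraints. Since subsets of decodable sets are decodable, truncating these prices at $1$ preserves dual feasibility. So we may assume $\alpha_i\in[0,1]$. For any on/off vector $\mathbf y^*\in\{0,1\}^m$, duality gives

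$$N(\mathbf y^*)\le F(\mathbf y^*)\le F(\mathbf y)+\sum_i\alpha_i(y_i^*-y_i).\tag{11}$$

Each device keeps an exponential-weights distribution on its at most $2^k$ plans and draws its plan independently. It also reports its probability $y_i$ of being on in each frame. The BS solves the program and returns $\alpha_i$, which the device uses as the reward for being on in that frame, whether or not it was on.

This is full-information learning with plan rewards in $[0,k]$. For $K$ actions with rewards in $[0,1]$, exponential weighting has regret at most $\sqrt{(T/2)\ln K}$ on every reward sequence [21]. Each device thus has regret at most $k\sqrt{kT}$. Summing (11) over frames and rounds gives

$$\mathrm{OPT}\le\sum_{r,t}F_r^t(\mathbf y_r^t)+mk\sqrt{kT}.$$

To schedule a frame, the BS takes an optimal $\mathbf z$ and sets $x_{ij}=\sum_{Q\ni i}z_{jQ}$. It independently directs each active device $i$ to at most one slot, choosing slot $j$ with probability $x_{ij}/y_i$. In each slot, it applies step 2 of Algorithm 1 to the devices directed there.

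Devices appear in slot $j$ independently with probabilities $x_{ij}$. By Lemma 4, the expected NSD of the frame is at least $\sum_{i,j}x_{ij}/\rho_M=F(\mathbf y)/\rho_M$. The theorem follows. ∎

## VII. Conclusion

We studied efficient learning of power plans in NOMA, with one slot per packet and the best fixed plan as the benchmark. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio valid for all group sizes is exactly $2$ for on/off devices and for power back-off. It is attained by a greedy online scheduler and devices that learn only from their own acknowledgements. For on/off devices with frame lookahead, the optimal ratio for each fixed group size is $\rho_M$.

Two gaps remain. For several discrete levels without back-off, the best ratio valid for all $M$ lies between $2$ and $3$. For on/off devices, fixed $M\ge2$ and an online BS with several slots per frame, it lies between $\rho_M$ and $2$.
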